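# Minimax Optimal Policy Gradients using Weak Derivatives of the Trajectory Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much simulation is needed to estimate a policy gradient, for weakly differentiable policies on general state and action spaces. The two standard estimators use either the score function or the Jordan decomposition of a single action distribution. Neither is optimal in general, and both can be polynomially suboptimal in the horizon at once. Four results are given: (i) a policy gradient theorem that applies the Jordan decomposition to the whole trajectory, without knowledge of the transition law; (ii) the resulting one-rollout estimator attains the exact minimax constant among all adaptive estimators with simulator resets; (iii) for every law of the features that the policy visits, the minimax variance is determined up to universal constants by an explicit formula, and one splitting algorithm attains it for all such laws; (iv) the minimax number of transitions for discounted problems is determined for every policy. The Fisher information may be infinite throughout. For linear Gaussian policies with at least two parameters, REINFORCE is asymptotically optimal in the worst case, while one-step weak derivatives lose a factor of the horizon. For particular feature laws, splitting beats every reset-free method by a factor proportional to the parameter dimension.

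## I. Introduction

Policy gradient methods improve a parametrized policy for a Markov decision process (MDP) by following simulated estimates of the gradient of its expected return. The variance of these estimates governs the simulation cost. This paper asks for the smallest variance that any estimator can have, and for an estimator that has it.

Two constructions are classical. The *score function* estimator [2], [3] multiplies the return by the sum of the scores along a trajectory. The *weak derivative* estimator [4], [5] writes the derivative of one action distribution as a scaled difference of two probability measures, and compares two "phantom" rollouts. Bhatt, Koppel and Krishnamurthy [1] developed the second construction, under the name PG-JD, for continuous state-action problems. For Gaussian policies they obtained a smaller variance bound than for the score function, but this compares two upper bounds. Other comparisons rely on ergodicity or coupled phantoms [5], [6], or proceed by example [7], [8]. They do not identify the best possible estimator.

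The closest results on optimality are the following. Papini et al. [9] find the best importance sampling law on trajectories. It depends on the unknown MDP and is generally not generated by any policy. Branching rollouts go back at least to [10], and Khomich et al. [11] optimize the allocation of samples among given branches. Recent lower bounds [12], [13] concern policy optimization under regularity assumptions. To our knowledge, the cost of estimating the gradient of an *arbitrary given* policy has not been characterized.

As in [1], the simulator runs independent trials and can be reset to a visited state. Returns are bounded, the horizon is $N$, and the parameter has dimension $d$. The main results are:

1. A Jordan decomposition at the level of trajectories that is valid in all MDPs at once (Theorem 1). Its normalizing constant $\Lambda_N$ solves a Bellman recursion involving only the policy.
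2. The minimax variance per rollout over all MDPs is exactly $\Lambda_N^2$ (Theorem 3).
3. Over the MDPs in which the visited features have any prescribed law, the minimax variance per rollout is of order
$$(\mathbb E K)^2+\mathbb E K_*^2$$
(Theorem 4). Here $K$ is an explicit gauge of the scores along a trajectory, and $K_*$ is its largest one-dimensional version. The optimal algorithm uses the score function for small scores and a phantom for large scores, and it splits trajectories on which the gauge becomes large.
4. With discount $\gamma$ and $H=1/(1-\gamma)$, the minimax variance per transition is of order $H^3\Lambda_{\lceil H\rceil}^2$ (Theorem 5).

Several of the tools are classical. The dominating martingale in Theorem 1 is a superhedging construction [14], and a related norm on interactive strategies appears in [15]. The separation of small and large martingale increments is due to Davis [16], and splitting is due to Kahn and Harris [17]. Lemma 1 is a form of known moment and decoupling inequalities [18], [19]; see [20] for a related formula for the total variation between product measures. The lower bounds use the van Trees inequality [21] and, in the discounted case, a slow state in the spirit of [22].

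Sec. II formulates the problem. Sec. III gives the policy gradient theorem and Sec. IV the splitting algorithm. Sec. V states the minimax results, and Sec. VI evaluates them for common policies. Proofs are in the Appendix.

## II. Problem Formulation

### A. Policies and MDPs

Fix a feature space $\mathcal X$, an action space $\mathcal A$, and a policy $\mu_\theta(da\mid x)$ with $\theta\in\mathbb R^d$. An MDP $M$ with horizon $N$ consists of a state space $\mathcal Z$, an initial law, transition kernels, a feature map $\mathcal Z\to\mathcal X$, and a return $R=r(z_N)\in[-1,1]$. All spaces are standard Borel.

At time $t$ the policy sees the feature $x_t$ of the state $z_t$ and draws $a_t\sim\mu_\theta(\cdot\mid x_t)$. The state may record the past, so $R$ can be any function of the trajectory with values in $[-1,1]$. Let $J(\theta)=\mathbb E R$. The gradient is wanted at a fixed $\theta$, and we write $\mu=\mu_\theta$. Two assumptions are made throughout.

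(i) *Weak differentiability.* There is a measurable score $\psi(x,a)\in\mathbb R^d$, integrable under each $\mu(\cdot\mid x)$, such that
$$\nabla_\theta\int f(a)\,\mu_\theta(da\mid x)=\int f(a)\,\psi(x,a)\,\mu(da\mid x)$$
for all $x$ and all bounded measurable $f$.

(ii) *Lipschitz continuity.* For some $\ell<\infty$ and all $x,\theta'$, the total variation norm of $\mu_{\theta'}(\cdot\mid x)-\mu(\cdot\mid x)$ is at most $\ell\|\theta'-\theta\|$.

No constant in the theorems depends on $\ell$. The score has mean zero, and we exclude the trivial policy whose score vanishes for every $x$. Put
$$m(x)=\int\|\psi\|\,d\mu(\cdot\mid x)\le d\ell,\qquad I(x)=\int\|\psi\|^2\,d\mu(\cdot\mid x)\in[0,\infty].$$
With $\psi_t=\psi(x_t,a_t)$ and $S_t=\sum_{s<t}\psi_s$, Appendix A shows that
$$\nabla J(\theta)=\mathbb E[R\,S_N].\tag{1}$$

### B. Estimators and their cost

A *rollout* starts from a fresh initial state or, by a *reset*, from a previously visited pair $(t,z_t)$. It applies arbitrary actions until time $N$ at the latest. Each transition uses fresh randomness. An *estimator* knows the policy, observes states, features and returns, and may choose its rollouts adaptively and at random.

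For a class $\mathfrak M$ of MDPs, define
$$\mathcal R_n(\mathfrak M)=\inf_{\hat G}\ \sup_{M\in\mathfrak M}\mathbb E\|\hat G-\nabla J\|^2,\qquad V^{\rm all}(\mathfrak M)=\liminf_{n\to\infty}\,n\,\mathcal R_n(\mathfrak M).$$
The infimum is over all estimators, biased or not, that use at most $n$ rollouts in expectation on each $M\in\mathfrak M$.

The variance of a vector means the trace of its covariance. Let $V^{\rm unb}(\mathfrak M)$ be the infimum of $cv$ over estimators that are unbiased on $\mathfrak M$, with expected cost at most $c$ and variance at most $v$ on $\mathfrak M$. This is the work-normalized variance of [23]. Averaging independent copies gives
$$V^{\rm all}(\mathfrak M)\le V^{\rm unb}(\mathfrak M).\tag{2}$$
A lower bound on $V^{\rm all}$ therefore applies to unbiased estimators at every budget.

Let $\mathfrak M_N$ be the class of all MDPs with horizon $N$. For a law $\rho$ on $\mathcal X^N$, let $\mathfrak M(\rho)$ consist of those in which $\mathbf x=(x_0,\dots,x_{N-1})$ has law $\rho$ under $\mu$. These classes partition $\mathfrak M_N$.

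### C. The gauge of a trajectory

Let $\varphi(u)=\min\{u^2,u\}$, and define
$$\Phi(x,\lambda)=\int\varphi\Big(\frac{\|\psi(x,a)\|}{\lambda}\Big)\mu(da\mid x),\qquad K(\mathbf x)=\inf\Big\{\lambda>0:\sum_t\Phi(x_t,\lambda)\le1\Big\}.$$
For a unit vector $v$, define $K_v$ in the same way with $v^\top\psi$ in place of $\psi$. Put $K_*=\sup_vK_v$. The supremum can be taken over a countable dense set, so $K_*$ is measurable. Since $\varphi(u)\le u^2$ and $\varphi(u)\le u$,
$$K_*^2\le K^2\le\min\Big\{\sum_tI(x_t),\ \Big(\sum_tm(x_t)\Big)^2\Big\}.\tag{3}$$
The two quantities on the right govern the score function and the one-step weak derivative, respectively (Sec. VI). Evaluating $\Phi$ requires no simulation of the MDP.

## III. Policy Gradient Theorem via Hahn–Jordan on Trajectories

The Jordan decomposition of the derivative of the trajectory law depends on the unknown transition kernels. We construct a decomposition that serves for all kernels. For $s\in\mathbb R^d$, define
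$$U_0(s)=\|s\|,\qquad U_{k+1}(s)=\sup_{x\in\mathcal X}\int U_k\big(s+\psi(x,a)\big)\,\mu(da\mid x),\qquad \Lambda_k=U_k(0).\tag{4}$$
Along a trajectory, set $W_0=\Lambda_N$ and
$$W_{t+1}=W_t+U_{N-t-1}(S_{t+1})-\int U_{N-t-1}\big(S_t+\psi(x_t,a)\big)\,\mu(da\mid x_t).\tag{5}$$
For $\|v\|\le1$, define
$$\mu^v(da_t\mid\text{history})=\frac{W_{t+1}+v^\top S_{t+1}}{W_t+v^\top S_t}\,\mu(da_t\mid x_t),\tag{6}$$
with $\mu^v=\mu$ where the denominator vanishes.

**Theorem 1 (Jordan decomposition on trajectories).** *Each $\mu^v$ is a history-dependent policy that does not depend on the MDP, and $W_t\ge\|S_t\|$. In every $M\in\mathfrak M_N$,*
$$v^\top\nabla J(\theta)=\frac{\Lambda_N}{2}\Big[\mathbb E_{\mu^{v}}R-\mathbb E_{\mu^{-v}}R\Big],\qquad \nabla J(\theta)=\mathbb E_{\mu^0}\Big[\Lambda_N\frac{S_N}{W_N}R\Big].\tag{7}$$
*Moreover, $\Lambda_N=\sup_{M\in\mathfrak M_N}\mathbb E\|S_N\|$.*

*Discussion:* The first identity has the form of the theorem in [1], but its two policies perturb all $N$ actions jointly. For $d=1$, no such identity valid in all MDPs can have a smaller coefficient, because the return $R=\operatorname{sign}S_N$ gives $\nabla J=\mathbb E|S_N|$. The second identity gives the whole gradient from one rollout, with no reset, by an estimator of norm at most $\Lambda_N$.

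**Algorithm 1: Trajectory-level Jordan estimator**

- **Step 1.** Draw an initial state. Set $S_0=0$ and $W_0=\Lambda_N$.
- **Step 2.** For $t=0,\dots,N-1$, draw $a_t$ from $\mu^0$, apply it, and update $S$ and $W$.
- **Step 3.** Output $\Lambda_NRS_N/W_N$.

The recursion (4) can be avoided at the price of a constant.

**Proposition 1.** *Let $\kappa_N=\sup_xK(x,\dots,x)$, with $x$ repeated $N$ times. Then*
$$\kappa_N/16\le\Lambda_N\le3\kappa_N.$$
*The identities (7) and the bound $W_t\ge\|S_t\|$ remain valid if $\Lambda_N$ is replaced by $3\kappa_N$ and $U_k$ by*
$$\tilde U_k(s)=\sqrt{\|s\|^2+\kappa_N^2}+2k\kappa_N/N.$$

**Example 1.** Let $\mu_\theta(\cdot\mid x)=\mathcal N(\theta^\top x,\sigma^2)$, with $\mathcal X$ the unit ball of $\mathbb R^d$. Then $\psi_t=x_t\varepsilon_t/\sigma$, where the $\varepsilon_t$ are independent standard normal variables.

If $d=1$, convexity of $U_k$ shows that $|x|=1$ is optimal in (4). Hence $\Lambda_N^2=2N/(\pi\sigma^2)$. For $N=1$ and $|x|=1$, the policies $\mu^{\pm1}$ are the two Rayleigh laws of [1].

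If $d\ge2$, the MDP can present a unit feature orthogonal to $S_t$ at every step. Then $\sigma\|S_N\|$ is the norm of an $N$-dimensional standard normal vector. Its second moment is $N$, and its variance is at most $1$ by the Gaussian Poincaré inequality. Since $\mathbb E\|S_N\|^2\le N/\sigma^2$ in every MDP,
$$\frac{N-1}{\sigma^2}\le\Lambda_N^2\le\frac N{\sigma^2}.\tag{8}$$

## IV. Gradient Estimation via Phantoms and Splitting

Algorithm 1 prepares for the worst features, which a given MDP may rarely visit. The next algorithm adapts to the features that occur. Its target is the gradient of the value function,
$$\Gamma_t(z)=\mathbb E\Big[R\sum_{s\ge t}\psi_s\ \Big|\ z_t=z\Big],\qquad\Gamma_N=0.$$

**Algorithm 2: SPLIT$(t,z,\lambda)$**

- **Step 1.** Run $\mu$ from $(t,z)$, obtaining a trajectory and a return $R$. Let $\tau$ be the first $u\in\{t,\dots,N-1\}$ with $\sum_{s=t}^u\Phi(x_s,\lambda)>1$. If there is none, let $\tau=N$.
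- **Step 2 (small scores).** Set $A=R\sum_{t\le s<\tau}\psi_s\mathbf 1\{\|\psi_s\|\le\lambda\}$.
- **Step 3 (large scores).** For $t\le s<\tau$, let
$$b_s=\int\|\psi(x_s,a)\|\,\mathbf 1\{\|\psi(x_s,a)\|>\lambda\}\,\mu(da\mid x_s).$$
Select at most one index, choosing $s$ with probability $b_s/\lambda$. If $s$ is selected, reset to $(s,z_s)$ and draw $a'$ with density $\|\psi\|\mathbf 1\{\|\psi\|>\lambda\}/b_s$ relative to $\mu(\cdot\mid x_s)$. Apply $a'$, follow $\mu$ to obtain a return $R'$, and add $\lambda R'\psi(x_s,a')/\|\psi(x_s,a')\|$ to $A$.
- **Step 4 (splitting).** If $\tau=N$, output $A$. Otherwise, output $A$ plus the average of two independent calls of SPLIT$(\tau,z_\tau,2\lambda)$.

Step 3 is well defined because $b_s/\lambda\le\Phi(x_s,\lambda)$. The recursion has bounded depth because $\tau=N$ once $\lambda\ge Nd\ell$.

**Theorem 2.** *For $\lambda>0$, let $\hat G$ be the output of SPLIT$(0,z_0,\lambda)$ at a fresh initial state. In every MDP, $\hat G$ is unbiased for $\nabla J(\theta)$, uses at most $2+8\,\mathbb EK/\lambda$ rollouts in expectation, and satisfies*
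$$\operatorname{Var}\hat G\le50\,\lambda\,\mathbb EK+4\min\Big\{81\,\mathbb EK_*^2,\ \ \mathbb E\max_t\|\Gamma_t(z_t)\|^2\Big\}.\tag{9}$$

*Discussion:* Expectations on the right are under $\mu$. Small scores largely cancel, so one return can serve all of them. Large scores are rare, so they are sampled from the variation measure of the weak derivative. Splitting gives a trajectory with gauge $K$ of order $K/\lambda$ descendants, which is why only the first moment of $K$ appears. At most one phantom is used per call, whatever $d$ and $N$ are.

## V. Minimax Variance & Complexity Analysis

### A. The exact worst-case constant

**Theorem 3.** *For every policy and all $N,d,n\ge1$,*
$$\frac{\Lambda_N^2}{(\sqrt n+\pi d)^2}\le\mathcal R_n(\mathfrak M_N)\le\frac{\Lambda_N^2}{n}.$$
*Consequently $V^{\rm all}(\mathfrak M_N)=V^{\rm unb}(\mathfrak M_N)=\Lambda_N^2$, and Algorithm 1 attains this value.*

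*Discussion:* The lower bound covers learned baselines, critics, adaptive importance sampling and arbitrary trees of rollouts. None of them improves the worst-case constant of Algorithm 1.

### B. The optimal variance for every feature law

The following is the main result. Define
$$\mathcal C(\rho)=(\mathbb E_\rho K)^2+\mathbb E_\rho K_*^2 .$$

**Theorem 4.** *For every policy, all $N$ and $d$, and every law $\rho$ on $\mathcal X^N$, the following hold.*

*(a) The minimax variance satisfies*
$$\frac{\mathcal C(\rho)}{512}\le V^{\rm all}(\mathfrak M(\rho))\le V^{\rm unb}(\mathfrak M(\rho))\le1296\,\mathcal C(\rho).$$

*(b) Knowledge of $\rho$ is unnecessary. There is a single sequence of unbiased estimators such that, whenever $\mathbb E_\rho K>0$, the $n$-th uses at most $n$ rollouts in expectation for all large $n$ and has variance at most $(1620\,\mathcal C(\rho)+o(1))/n$. Both statements are uniform over $\mathfrak M(\rho)$.*

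*(c) If resets are forbidden, then $V^{\rm all}(\mathfrak M(\rho))\ge\mathbb E_\rho K^2/256$.*

*Discussion:* The two terms of $\mathcal C$ correspond to two kinds of noise. Noise that arrives after the actions can be averaged by replaying an important trajectory, and it costs $(\mathbb EK)^2$. Noise fixed before the actions survives every replay. A fixed return function can correlate with the score only as well as it does in the best single direction, so this noise costs $\mathbb EK_*^2$. Without resets, one pays the full second moment $\mathbb EK^2$. The constants have not been optimized.

### C. Sample complexity

Let $\mathfrak M_\gamma$ be the class of all discounted MDPs, with $J=\sum_{t\ge0}\gamma^t\,\mathbb E\,r(z_t,a_t)$ and $|r|\le1$. For this class, cost counts simulator calls. Each call draws one initial state or one transition.

**Theorem 5.** *Let $\gamma\in[1/2,1)$, $H=1/(1-\gamma)$ and $N=\lceil H\rceil$. For every policy,*
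$$\frac{H^3\Lambda_N^2}{1024}\le V^{\rm all}(\mathfrak M_\gamma)\le V^{\rm unb}(\mathfrak M_\gamma)\le5H^3\Lambda_N^2 .$$

*Discussion:* As $\epsilon\to0$, root mean squared error $\epsilon$ therefore takes $\Theta(H^3\kappa_N^2/\epsilon^2)$ simulator calls. The upper bound runs Algorithm 1 with a geometric horizon, the device used in [1].

The standard analysis of stochastic gradient ascent [24] gives the following consequence for policy search at finite horizon. No matching lower bound for optimization is claimed.

**Corollary 6.** *Suppose that (i) and (ii) hold at every $\theta$, that $\Lambda_N\le\Lambda$ at every $\theta$, and that $\nabla J$ is $L$-Lipschitz. Then $k$ ascent steps with Algorithm 1 and step size $2/(\Lambda\sqrt{Lk})$ give*
$$\frac1k\sum_{i<k}\mathbb E\|\nabla J(\theta_i)\|^2\le2\Lambda\sqrt{L/k}.$$

## VI. Comparison for Common Policies

Every class $\mathfrak M(\rho)$ contains an MDP whose return is a fair sign drawn at the last transition. On this MDP the score function estimator $RS_N$ has variance $\mathbb E\sum_tI(x_t)$, which is its largest value on the class.

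The one-step weak derivative of [1] writes $\nabla\mu=g(x)(\mu^\oplus-\mu^\ominus)$, where $\|g\|=m/2$. At finite horizon, it selects a time $t$ with some probability $p_t$ and outputs $g(x_t)(R^\oplus-R^\ominus)/p_t$. On the same MDP its variance is $2\,\mathbb E\sum_t\|g(x_t)\|^2/p_t$. It uses at least two rollouts, so by Cauchy–Schwarz its work-normalized variance is at least $\mathbb E(\sum_tm(x_t))^2$.

By (3), Algorithm 2 with $\lambda=4\,\mathbb EK$ is therefore at least as good as both, up to a universal constant, on every class $\mathfrak M(\rho)$. The table gives the orders of the work-normalized variances on $\mathfrak M_N$.

| Policy | Score function | One-step weak derivative | Optimal |
|---|---|---|---|
| Linear Gaussian | $N/\sigma^2$ | $N^2/\sigma^2$ | $N/\sigma^2$ |
| Two-action softmax, smaller probability $p$ | $Np$ | $(Np)^2$ | $\min\{Np,(Np)^2\}$ |
| Beta noise, $1<\alpha<2$ | $\infty$ | $N^2$ | $N^{2/\alpha}$ |
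| Beta noise, $\alpha=2$ | $\infty$ | $N^2$ | $N\log N$ |

The last column follows from Proposition 1. For the softmax, the score is a centered Bernoulli variable. Beta noise means $a=\theta+\varepsilon$, where $\varepsilon$ has density proportional to $(1-\varepsilon^2)^{\alpha-1}$ on $(-1,1)$. Its score $2(\alpha-1)\varepsilon/(1-\varepsilon^2)$ has tail of order $u^{-\alpha}$. For large $\lambda$, $\Phi$ is then of order $\lambda^{-\alpha}$ if $\alpha<2$, and of order $\lambda^{-2}\log\lambda$ if $\alpha=2$. Constants in these two rows depend on $\alpha$.

For Gaussian policies with $d\ge2$, (8) shows that REINFORCE is within a factor $N/(N-1)$ of the exact worst-case optimum.

In the discounted Gaussian problem, the optimum is of order $H^4/\sigma^2$, whereas PG-JD needs order $H^5/\sigma^2$. To see the latter, start in the waiting state of Appendix G, with a fair coin and unit features. The discounted occupancy measure gives that state probability at least $1/2$. From there the two phantom returns have independent signs and size of order $H$. Their difference is multiplied by a factor of order $H/\sigma$, and simulating them costs order $H$.

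For Gaussian policies, the benefit of the simulator in [1] comes from splitting, and it can be quantified.

**Corollary 7.** *For the policy of Example 1, let $F=\sigma^{-2}\sum_tx_tx_t^\top$. Up to universal constants, both $V^{\rm all}(\mathfrak M(\rho))$ and $V^{\rm unb}(\mathfrak M(\rho))$ equal*
$$\big(\mathbb E\sqrt{\operatorname{tr}F}\big)^2+\mathbb E\,\lambda_{\max}(F)\quad\text{with resets},\qquad\mathbb E\operatorname{tr}F\quad\text{without resets}.$$
*The gain from resets is at most of order $d$, and this order is attained when $N=d$.*

*Remark:* These are minimax statements over bounded returns. They do not exclude further gains under smoothness or mixing assumptions, or from common random numbers on such smaller classes, as in [5], [6].

## Appendix

Throughout, $\mathcal F_t$ is the history up to and including $z_t$. Put $D=Nd\ell$, so that $K\le D$ by (3).

### A. Proof of (1) and Theorem 1

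Let $Q_t^{\theta'}$ be the action-value function of $\mu_{\theta'}$. Changing the policy one time step at a time gives
$$J(\theta')-J(\theta)=\sum_t\mathbb E\int Q^{\theta'}_t(z_t,a)\,(\mu_{\theta'}-\mu)(da\mid x_t).$$
The same identity, started from a state, gives $|Q_t^{\theta'}-Q_t^\theta|\le N\ell\|\theta'-\theta\|$. Replacing $Q^{\theta'}$ by $Q^\theta$ thus costs $O(\|\theta'-\theta\|^2)$. By (i), (ii) and dominated convergence, $\nabla J=\sum_t\mathbb E[\psi_tQ_t^\theta(z_t,a_t)]$. This is (1).

By induction, each $U_k$ is finite, convex and 1-Lipschitz. Jensen's inequality gives $U_{k+1}\ge U_k\ge\|\cdot\|$. The integral in (5) is at most $U_{N-t}(S_t)$, so a second induction gives
$$W_t\ge U_{N-t}(S_t)\ge\|S_t\|.$$

It follows that $Z_t^v=(W_t+v^\top S_t)/\Lambda_N$ is nonnegative, with $Z_0^v=1$. For every history, $\int Z_{t+1}^v\,\mu(da_t\mid x_t)=Z_t^v$. Hence (6) is a probability kernel. In any MDP, the trajectory law under $\mu^v$ has density $Z_N^v$ relative to the law under $\mu$.

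Both identities in (7) now follow from (1). For the second, note that $S_N=0$ wherever $W_N=0$. Also, $\mathbb E\|S_N\|\le\mathbb EW_N=\Lambda_N$.

For the converse, partition $\mathbb R^d$ into countably many Borel cells of diameter at most $\epsilon$. For each $t$ and each cell, choose a feature that is $\epsilon$-optimal in the definition of $U_{N-t}$ at one point of the cell. By the Lipschitz property it is $3\epsilon$-optimal on the whole cell. Consider the dynamics with state $(t,S_t)$ that present these features. Then $\mathbb EU_{N-t-1}(S_{t+1})\ge\mathbb EU_{N-t}(S_t)-3\epsilon$, so
$$\mathbb E\|S_N\|\ge\Lambda_N-3N\epsilon.\tag{10}$$
∎

### B. Gauge estimates and proof of Proposition 1

The function $\Phi(x,\cdot)$ is continuous, and $\Phi(x,\lambda')\le(\lambda/\lambda')\Phi(x,\lambda)$ for $\lambda'\ge\lambda$. Hence $\sum_t\Phi(x_t,\lambda)$ exceeds $1$ when $\lambda<K$, equals $1$ when $\lambda=K>0$, and is at most $K/\lambda$ when $\lambda\ge K$. Deleting features cannot increase $K$ or $K_v$.

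*One block.* Run $\mu$ from $(t,z)$, and define $\tau$ and $b_s$ as in Algorithm 2. Then $\{s<\tau\}\in\mathcal F_s$. Write $\psi_s=\psi_s^{\le}+\psi_s^{>}$ according to whether $\|\psi_s\|\le\lambda$. Put
$$\alpha=\lambda^{-2}\sum_{t\le s<\tau}\mathbb E\big[\|\psi_s^\le\|^2\mid\mathcal F_s\big],\qquad\beta=\lambda^{-1}\sum_{t\le s<\tau}b_s.$$
Then
$$\alpha+\beta=\sum_{t\le s<\tau}\Phi(x_s,\lambda)\le\min\{1,K/\lambda\}.\tag{11}$$

Since $\psi_s$ is conditionally centered, $\|\mathbb E[\psi_s^\le\mid\mathcal F_s]\|\le b_s$. The sum of the small scores is therefore a martingale sum with second moment at most $\lambda^2\mathbb E\alpha$, plus a vector of norm at most $\lambda\beta$. Using $\beta^2\le\beta$,
$$\Big(\mathbb E\Big\|\sum_{t\le s<\tau}\psi_s^\le\Big\|^2\Big)^{1/2}\le\lambda\big(\sqrt{\mathbb E\alpha}+\sqrt{\mathbb E\beta}\big).\tag{12}$$
Moreover, $\mathbb E\sum_{t\le s<\tau}\|\psi_s^>\|=\lambda\mathbb E\beta\le\lambda\sqrt{\mathbb E\beta}$. By Cauchy–Schwarz and (11),
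$$\mathbb E\Big\|\sum_{t\le s<\tau}\psi_s\Big\|\le\lambda\big(\sqrt{\mathbb E\alpha}+2\sqrt{\mathbb E\beta}\big)\le\sqrt5\,\lambda.\tag{13}$$

*Successive blocks.* On one trajectory, let $\tau_0=t$ and $\lambda_k=2^k\lambda$. Let $\tau_{k+1}$ be the end of the block that starts at $\tau_k$ with level $\lambda_k$, with $\tau_{k+1}=N$ if $\tau_k=N$. For $k\ge1$, the event $\tau_k<N$ implies $K>\lambda_{k-1}$, that is, $2^k<2K/\lambda$. Summing a geometric series gives
$$\sum_{k\ge1}2^k\,\mathbf 1\{\tau_k<N\}\le4K/\lambda.\tag{14}$$

**Lemma 1.** *(a) In every MDP,*
$$\mathbb E\Big[\Big\|\sum_{s\ge t}\psi_s\Big\|\ \Big|\ \mathcal F_t\Big]\le9\,\mathbb E[K\mid\mathcal F_t].$$
*(b) If the features are deterministic, then $\mathbb E\|S_N\|\ge K/16$.*

*Both statements also hold with $v^\top\psi$ and $K_v$ in place of $\psi$ and $K$.*

*Proof.* (a) Apply (13) conditionally to each block and use (14). This gives the bound $\sqrt5\,(\lambda+4\,\mathbb E[K\mid\mathcal F_t])$. Let $\lambda\downarrow0$, and note that $4\sqrt5<9$.

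(b) Assume $K>0$ and let $Y_t=\|\psi_t\|/K$. These variables are independent, and $\sum_t\mathbb E\varphi(Y_t)=1$.

Let $\delta_t$ be independent fair signs. Symmetrization gives $\mathbb E\|S_N\|\ge\frac12\mathbb E\|\sum_t\delta_t\psi_t\|$. Given the scores, the last norm has second moment $\sum_t\|\psi_t\|^2$ and fourth moment at most $3(\sum_t\|\psi_t\|^2)^2$. Hölder's inequality then yields
$$\mathbb E\|S_N\|\ge\frac K{2\sqrt3}\,\mathbb E\Big(\sum_tY_t^2\Big)^{1/2}.$$

Put $c=1-e^{-1}$, so that $1-e^{-u}\ge c\min\{u,1\}$ for $u\ge0$. For $0<s\le1$, let $w(s)=\sum_t\mathbb E(1-e^{-sY_t^2})$. Then $w(s)\le\sum_t\mathbb E\varphi(Y_t)=1$. By independence,
$$\mathbb E\big[1-e^{-s\sum_tY_t^2}\big]\ge1-e^{-w(s)}\ge c^2\sum_t\mathbb E\min\{sY_t^2,1\}.$$
Now use
$$\sqrt y=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-sy})\,s^{-3/2}ds,\qquad\int_0^1\min\{sy^2,1\}\,s^{-3/2}ds\ge2\varphi(y).$$
These give $\mathbb E(\sum_tY_t^2)^{1/2}\ge c^2/\sqrt\pi$. Finally, $c^2/(2\sqrt{3\pi})>1/16$.

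The arguments use only that the scores are centered with bounded first moments, so they apply to $v^\top\psi$. ∎

*Proof of Proposition 1.* The lower bound follows from Theorem 1 and Lemma 1(b), applied to constant features.

For the upper bound, write $\kappa=\kappa_N$, so that $\Phi(x,\kappa)\le1/N$ for all $x$. The function $f(s)=\sqrt{\|s\|^2+\kappa^2}$ is 1-Lipschitz, and its Hessian has operator norm at most $1/\kappa$. Hence
$$f(s+u)-f(s)-\nabla f(s)^\top u\le\min\Big\{\frac{\|u\|^2}{2\kappa},\,2\|u\|\Big\}\le2\kappa\,\varphi(\|u\|/\kappa).$$
Integrating with $u=\psi(x,a)$ gives $\int\tilde U_k(s+\psi)\,d\mu\le\tilde U_{k+1}(s)$. Also $\tilde U_k\ge\|\cdot\|$. These two properties are all that the proof of (7) and of $W_t\ge\|S_t\|$ requires. They also give $U_k\le\tilde U_k$ by induction, so $\Lambda_N\le\tilde U_N(0)=3\kappa$. ∎

### C. Proof of Theorem 2

*Unbiasedness.* Given the rollout in Step 1, the phantom term has mean
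$$\sum_{t\le s<\tau}\int\psi^>(x_s,a)\,Q_s^\theta(z_s,a)\,\mu(da\mid x_s).$$
Because $\{s<\tau\}\in\mathcal F_s$, it follows that $\mathbb EA=\mathbb E[R\sum_{t\le s<\tau}\psi_s]$. The Markov property at $\tau$ gives $\mathbb E\Gamma_\tau(z_\tau)=\mathbb E[R\sum_{s\ge\tau}\psi_s]$. Backward induction on the bounded recursion depth shows that SPLIT$(t,z,\lambda)$ has mean $\Gamma_t(z)$. By (1), $\mathbb E\hat G=\nabla J$.

*Cost.* There are $2^k$ potential calls at depth $k$. By the Markov property, each occurs with probability $\mathbb P(\tau_k<N)$. When it occurs, its starting point is distributed as $(\tau_k,z_{\tau_k})$ given that event. By (14), the expected number of calls is at most $1+4\,\mathbb EK/\lambda$. Each call uses at most two rollouts.

*Variance.* The phantom term has second moment at most $\lambda^2\mathbb E\beta$. By (11) and (12),
$$\mathbb E\|A\|^2\le\lambda^2\big(\sqrt{\mathbb E\alpha}+2\sqrt{\mathbb E\beta}\big)^2\le5\lambda^2\,\mathbb E\min\{1,K/\lambda\}.$$

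Let $v_k(t,z)$ be the variance of a call at level $\lambda_k$, with $v_k(N,\cdot)=0$. Given Steps 1–3, the output has mean $A+\Gamma_\tau(z_\tau)$ and variance $\frac12v_{k+1}(\tau,z_\tau)$. Thus
$$v_k(t,z)\le2\,\mathbb E\|A\|^2+2\,\mathbb E\|\Gamma_\tau(z_\tau)\|^2+\tfrac12\,\mathbb Ev_{k+1}(\tau,z_\tau).$$
The same bound holds for $\operatorname{Var}\hat G$, with the draw of $z_0$ included in Step 1. Iterating,
$$\operatorname{Var}\hat G\le\sum_{k\ge0}2^{-k}\Big(10\lambda_k^2\,\mathbb E\big[\mathbf 1\{\tau_k<N\}\min\{1,K/\lambda_k\}\big]+2\,\mathbb E\|\Gamma_{\tau_{k+1}}(z_{\tau_{k+1}})\|^2\Big).$$

In the first part of the sum, the term $k=0$ is at most $10\lambda\,\mathbb EK$. By (14), the remaining terms total at most $40\lambda\,\mathbb EK$.

The second part is at most $4\sup_k\mathbb E\|\Gamma_{\tau_k}(z_{\tau_k})\|^2\le4\,\mathbb E\max_t\|\Gamma_t(z_t)\|^2$. For the other bound, Lemma 1(a) gives
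$$v^\top\Gamma_t(z_t)\le9\,\mathbb E[K_v\mid\mathcal F_t]\le9\,\mathbb E[K_*\mid\mathcal F_t]$$
for every unit vector $v$. Hence $\|\Gamma_{\tau_k}(z_{\tau_k})\|\le9\,\mathbb E[K_*\mid\mathcal F_{\tau_k}]$. By Jensen's inequality, its second moment is at most $81\,\mathbb EK_*^2$. This proves (9). ∎

### D. An information inequality

The hard families $\{M_\eta:\eta\in\mathbb R^d,\ \|\eta\|<1\}$ share their state space, feature map and rewards. They depend on $\eta$ only through *coins*. A coin with label $h$, where $\|h\|\le1$, is a sign $\xi$ with mean $\eta^\top h$. Its label is determined before it is tossed. We may assume that the estimator sees every label and outcome.

**Lemma 2.** *Suppose that $\nabla J=B\eta$ in $M_\eta$ for a matrix $B$. Suppose that, for every $\eta$, an estimator tosses at most $n$ coins in expectation, with $\mathbb E_\eta\sum_i\|h_i\|^2\le\mathcal I$. Then*
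$$\sup_\eta\mathbb E_\eta\|\hat G-B\eta\|^2\ge\frac{(\operatorname{tr}B)^2}{(\sqrt{\mathcal I}+\pi d)^2}.$$

*Proof.* Stop the estimator and output $0$ if it is about to toss more than $j$ coins. By Markov's inequality, this increases its risk by at most $\|B\|_{\rm op}^2\,n/j$. Letting $j\to\infty$, it suffices to treat a bounded number of coins.

The likelihood ratio of the transcript relative to $\eta=0$ is then the polynomial $L_\eta=\prod_i(1+\xi_i\eta^\top h_i)$. Under $M_\eta$, its logarithmic gradient is the sum of the martingale differences $\xi_ih_i/(1+\xi_i\eta^\top h_i)$. These have conditional second moments $\|h_i\|^2/(1-(\eta^\top h_i)^2)$. For $\|\eta\|\le c<1$, therefore, $\nabla\log L_\eta$ has mean zero and second moment at most $\mathcal I/(1-c^2)$.

Give $\eta$ the prior
$$q(\eta)=\prod_{i=1}^dw^{-1}\cos^2\Big(\frac{\pi\eta_i}{2w}\Big)\quad\text{on }[-w,w]^d,\qquad w=\frac c{\sqrt d}.$$
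Then $\mathbb E\|\nabla\log q\|^2=\pi^2d^2/c^2$. Since $q$ vanishes on the boundary, integration by parts in $\eta$ gives
$$\mathbb E\big[(\hat G-B\eta)^\top\nabla_\eta\log(qL_\eta)\big]=\operatorname{tr}B.$$
By Cauchy–Schwarz,
$$(\operatorname{tr}B)^2\le\mathbb E\|\hat G-B\eta\|^2\,\Big(\frac{\mathcal I}{1-c^2}+\frac{\pi^2d^2}{c^2}\Big).$$
The infimum of the last factor over $c\in(0,1)$ is $(\sqrt{\mathcal I}+\pi d)^2$. ∎

### E. Proof of Theorem 3

Algorithm 1 is unbiased, uses one rollout, and has norm at most $\Lambda_N$. This proves the upper bounds on $\mathcal R_n$ and $V^{\rm unb}$.

For the lower bound, use the dynamics in (10). At the last transition, toss a coin with label $h=S_N/\|S_N\|$, taking $h=0$ if $S_N=0$. Set $R=\xi$. The score used to define these dynamics is frozen at $\theta$, so the MDP does not vary with the policy parameter.

By (1), $B=\mathbb E[S_Nh^\top]$ and $\operatorname{tr}B=\mathbb E\|S_N\|\ge\Lambda_N-3N\epsilon$. Each rollout tosses at most one coin, so Lemma 2 applies with $\mathcal I=n$. Let $\epsilon\downarrow0$ and use (2). ∎

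### F. Proof of Theorem 4

If $\mathbb EK=0$, the gradient vanishes on $\mathfrak M(\rho)$ and all claims are trivial. Assume $\mathbb EK>0$.

*Upper bound in (a).* Take $\lambda=4\,\mathbb EK$ in Theorem 2. The expected cost is at most $4$. The variance is at most $200(\mathbb EK)^2+324\,\mathbb EK_*^2\le324\,\mathcal C(\rho)$.

*Part (b).* Run $\lceil\sqrt n\rceil$ pilot rollouts under $\mu$, and let $\bar K$ be their average gauge. Set $\lambda=4\bar K+1/n$, and average $\lfloor n/5\rfloor$ fresh calls of Algorithm 2. Given the pilot, the result is unbiased.

Clearly $\mathbb E\lambda\to4\,\mathbb EK$. Since $0\le K\le D$, Hoeffding's inequality shows that $\mathbb P(\bar K<\mathbb EK/2)$ decays exponentially in $\sqrt n$. Together with $1/\lambda\le n$ and bounded convergence on the complement, this gives $\mathbb E[1/\lambda]\to1/(4\,\mathbb EK)$.

By Theorem 2, the expected cost is at most $(4/5+o(1))n$, and the variance is at most $(1620\,\mathcal C(\rho)+o(1))/n$. The law of $\bar K$ depends only on $\rho$, which gives uniformity.

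*Dynamics for the lower bounds.* Draw $\mathbf x\sim\rho$ with the initial state. Let the state at time $t$ contain $(t,\mathbf x,S_t)$, with feature $x_t$. Every MDP below then belongs to $\mathfrak M(\rho)$. Given $\mathbf x$, the scores under $\mu$ are independent. By Lemma 1(b),
$$k(\mathbf x):=\mathbb E\big[\|S_N\|\mid\mathbf x\big]\in[K(\mathbf x)/16,\ D].$$

*The term $(\mathbb EK)^2$.* Toss a terminal coin with label $S_N/\|S_N\|$ and set $R=\xi$, as in Appendix E. Then $\operatorname{tr}B=\mathbb Ek$ and $\mathcal I=n$. Lemma 2 gives $V^{\rm all}\ge(\mathbb EK)^2/256$.

*The term $\mathbb EK_*^2$.* The function $v\mapsto\mathbb E[|v^\top S_N|\mid\mathbf x]$ is continuous on the unit sphere and measurable in $\mathbf x$. It therefore has a measurable maximizer $v(\mathbf x)$. Define
$$y(\mathbf x)=\mathbb E\big[S_N\operatorname{sign}(v(\mathbf x)^\top S_N)\mid\mathbf x\big].$$
By Lemma 1(b), $D\ge\|y\|\ge v(\mathbf x)^\top y\ge K_*/16$.

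Toss a single coin with label $y(\mathbf x)/D$ when the initial state is drawn, and store it in the state. Set $R=\xi\operatorname{sign}(v(\mathbf x)^\top S_N)$. By (1), $B=\mathbb E[yy^\top]/D$.

A reset tosses no new coin. Each fresh start draws $\mathbf x\sim\rho$ independently of the past. By Wald's identity we may take $\mathcal I=n\,\mathbb E\|y\|^2/D^2$. Lemma 2 gives
$$\mathcal R_n\ge\frac{(\mathbb E\|y\|^2)^2}{\big(\sqrt{n\,\mathbb E\|y\|^2}+\pi dD\big)^2}.$$
Hence $V^{\rm all}\ge\mathbb E\|y\|^2\ge\mathbb EK_*^2/256$. Averaging the two lower bounds proves (a).

*Part (c).* Toss a terminal coin with label $(k(\mathbf x)/D)\,S_N/\|S_N\|$, and set $R=\xi$. Then $\operatorname{tr}B=\mathbb Ek^2/D$. Without resets, each draw of $\mathbf x$ leads to at most one coin. We may therefore take $\mathcal I=n\,\mathbb Ek^2/D^2$. Lemma 2 gives $V^{\rm all}\ge\mathbb Ek^2\ge\mathbb EK^2/256$. ∎

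### G. Proof of Theorem 5

*Upper bound.* The sequence $\Lambda_k$ is nondecreasing. The Lipschitz property gives $U_k\le U_0+\Lambda_k$. Applying (4) a further $j$ times gives $\Lambda_{j+k}\le\Lambda_j+\Lambda_k$.

Draw $T$ with $\mathbb P(T=t)=(1-\gamma)\gamma^t$. Run Algorithm 1 with horizon $T+1$ and return $r(z_T,a_T)$, and multiply its output by $H$. The difference quotients of $\mathbb E\,r(z_t,a_t)$ at $\theta$ are bounded by $(t+1)\ell$. The discounted series can thus be differentiated termwise, and the estimator is unbiased.

It uses $T+1$ simulator calls, with mean $H$. By subadditivity,
$$\Lambda_{T+1}\le\lceil(T+1)/N\rceil\Lambda_N\le(1+T/H)\Lambda_N.$$
Since $\mathbb ET\le H$ and $\mathbb ET^2\le2H^2$, the second moment is at most $5H^2\Lambda_N^2$.

*Lower bound.* Follow the dynamics in (10) for $N$ steps, ending in a waiting state labelled $h=S_N/\|S_N\|$. Rewards in all these states are zero. Whatever the action, a transition from the waiting state stays there with probability $\gamma$. Otherwise it tosses a coin with label $h$ and enters an absorbing state that pays $\xi$ at every step.

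The value is $c_\gamma\,\mathbb E[\eta^\top h]$, where
$$c_\gamma=\sum_{j\ge1}\gamma^{j-1}(1-\gamma)\,\gamma^{N+j}H=\frac{\gamma^{N+1}H}{1+\gamma}\ge\frac H{32}.$$
The inequality uses $N+1\le H+2$, $\gamma^H\ge1/4$ and $\gamma\ge1/2$. Hence $\operatorname{tr}B=c_\gamma\mathbb E\|S_N\|\ge(H/32)(\Lambda_N-3N\epsilon)$.

Each simulator call tosses a coin with conditional probability at most $1/H$, so we may take $\mathcal I=n/H$. Lemma 2 and $\epsilon\downarrow0$ give
$$\mathcal R_n(\mathfrak M_\gamma)\ge\frac{H^3\Lambda_N^2}{1024\,(\sqrt n+\pi d\sqrt H)^2}.$$
∎

### H. Proofs of Corollaries 6 and 7

*Corollary 6.* With step size $\epsilon$, smoothness and Theorem 1 give
$$\mathbb EJ(\theta_{i+1})\ge\mathbb EJ(\theta_i)+\epsilon\,\mathbb E\|\nabla J(\theta_i)\|^2-L\epsilon^2\Lambda^2/2.$$
Sum over $i<k$ and use $|J|\le1$. The average of $\mathbb E\|\nabla J(\theta_i)\|^2$ is at most $2/(\epsilon k)+L\epsilon\Lambda^2/2$. Substituting the step size proves the claim. ∎

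*Corollary 7.* By (3), $K\le\sqrt{\operatorname{tr}F}$. Conversely, suppose $\lambda=\sqrt{\operatorname{tr}F}>0$ and put $u_t=\|x_t\|/(\sigma\lambda)$. Then $\sum_tu_t^2=1$ and $\varphi(u_ty)\ge u_t^2\varphi(y)$. For a standard normal $\varepsilon$,
$$\sum_t\Phi(x_t,\lambda)\ge\mathbb E\varphi(|\varepsilon|)=\mathbb P(|\varepsilon|\le1)>2/3.$$
The sum at level $2\lambda/3$ therefore exceeds $1$, so $K\ge\frac23\sqrt{\operatorname{tr}F}$. The same argument in each direction gives
$$\tfrac23\sqrt{\lambda_{\max}(F)}\le K_*\le\sqrt{\lambda_{\max}(F)}.$$

Theorem 4(a) now gives the formula with resets. Theorem 4(c) and the estimator $RS_N$ give the formula without resets.

The ratio is at most of order $d$ because $\operatorname{tr}F\le d\,\lambda_{\max}(F)$. For $N=d$, let the features be the $d$ coordinate vectors with probability $1/d$, and all zero otherwise. The two expressions are then $2/(d\sigma^2)$ and $1/\sigma^2$. ∎
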